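\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tod}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\toP}{\stackrel{\mathbb P}{\longrightarrow}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\LARGE Optimal rates and attainable limit laws for tail index estimators over the whole model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider the estimators of a tail index $\gamma$ that use the $k_n$ largest of $n$ independent observations and that, after some centering, have a limit law for every distribution with a regularly varying tail. We determine all norming sequences and all limit laws that occur. The fastest rate is $\sqrt{k_n}\log(n/k_n)$, the rate of the weighted power sum estimators of Oluoch and Viharos. At this rate a family of laws occurs if and only if it depends continuously on $\gamma$ and has $N(0,\gamma^2)$ as a convolution factor. For scale invariant estimators the same holds at the rate $\sqrt{k_n}$. The classification extends to shift invariant estimators on all maximum domains of attraction, with $\max\{\gamma^2,(1+\gamma)^2\}$ in place of $\gamma^2$. We also prove a sharp inequality showing that any gain over the variance of Hill's estimator costs a logarithmic bias.
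\end{abstract}

\noindent{\small{\it AMS Subject Classification}: 60F05, 62G20, 62G32.}

\section{Introduction and results.}
Let $X_{1,n}\le\cdots\le X_{n,n}$ be the ordered values of $n$ independent observations from a distribution function $F$ with left-continuous quantile function $Q$. For $\gamma>0$ write $F\in{\cal R}_\gamma$ if $F(0)=0$ and
\[
Q(1-s)=s^{-\gamma}\ell(s),\quad 0<s<1,
\]
with $\ell$ slowly varying at $0$. Fix integers $1\le k=k_n<n$ with $k\to\infty$ and $k/n\to0$, and put
\[
L_n=\log(n/k).
\]
We study the estimators of $\gamma$ that use the $k$ largest observations and obey a limit theorem with no condition on $\ell$.

Under additional conditions on $F$, the estimator of Hill \cite{Hill} has the limit $N(0,\gamma^2)$ at the rate $\sqrt k$. Cs\"org\H o and Viharos \cite{CV95} showed that it is not asymptotically normal for all $F\in{\cal R}_\gamma$. They proved in \cite{CV97} that least-squares estimators are, and further classes with this property were given in \cite{CV98,V99}. Oluoch and Viharos \cite{OV} built estimators from the sums $\sum_{i\le k}d_{n+1-i,n}\log^pX_{n+1-i,n}$, with weights that vary regularly with index $\rho>-1/2$. Under a mild growth condition on $k$, these are asymptotically normal over the whole model at the faster rate $\sqrt kL_n$, with variance
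\begin{equation}\label{ov}
\gamma^2\Big(1+\frac1{1+2\rho}\Big).
\end{equation}
They are not scale invariant, and they have a bias of order $1/L_n$. It is natural to ask whether a still faster rate is possible, which limits can occur, and whether the two defects can be avoided. We answer these questions for arbitrary estimators.

We treat two settings together. Each has classes ${\cal F}_\gamma$ and a function $w$.

\medskip\noindent
(H) Heavy tails: $\gamma>0$, ${\cal F}_\gamma={\cal R}_\gamma$ and $w(\gamma)=\gamma$.

\smallskip\noindent
(E) All extreme value indices: $\gamma\in\mathbb R$, ${\cal F}_\gamma$ is the maximum domain of attraction of $\exp(-(1+\gamma x)^{-1/\gamma})$, and $w(\gamma)=\max\{-\gamma,1+\gamma\}$.

\medskip
An {\it estimator} is a sequence $T_n$ of Borel functions of $X_{n-k+1,n},\ldots,X_{n,n}$ such that $T_n\toP\gamma$ for every $\gamma$ and every $F\in{\cal F}_\gamma$. In (E) we also require $T_n$ to be shift invariant. We call $T_n$ {\it universal with norming} $a_n\to\infty$ if for every $F\in\bigcup_\gamma{\cal F}_\gamma$ there are constants $\mu_n(F)$ and a law $H_F$, possibly degenerate, such that
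\begin{equation}\label{univ}
a_n\{T_n-\mu_n(F)\}\tod H_F .
\end{equation}
The centering has to be left free, since no estimator satisfies \eqref{univ} with $\mu_n(F)=\gamma$ for all $F\in{\cal F}_\gamma$ (see the remark after Lemma \ref{glue}). To remove the ambiguity of a translation, define the {\it center} of a law $H$ as the unique $c$ with $\int\arctan(x-c)\,H(dx)=0$. The center is weakly continuous, and we take $H_F$ to have center $0$. Unless stated otherwise, limits are taken as $n\to\infty$.

\begin{theorem}\label{thm1}
In either setting, put $r_n=\sqrt k\,L_n$. For a sequence $a_n\to\infty$ let $\lambda=\limsup a_n/r_n$.

{\rm (i)} If $T_n$ is universal with norming $a_n$, then $\lambda<\infty$, the limit $H_F=H_\gamma$ is the same for all $F\in{\cal F}_\gamma$, the map $\gamma\mapsto H_\gamma$ is weakly continuous, and for every $\gamma$ there is a law $K_\gamma$ such that
\begin{equation}\label{conv}
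H_\gamma=N\big(0,\lambda^2w^2(\gamma)\big)*K_\gamma .
\end{equation}

{\rm (ii)} Conversely, if $\lambda<\infty$, then every weakly continuous family of centered laws of the form \eqref{conv} is the family of limits of a universal estimator with norming $a_n$.

{\rm (iii)} Within the class of scale invariant estimators, {\rm (i)} and {\rm (ii)} hold with $r_n=\sqrt k$.
\end{theorem}

Thus the rate of \cite{OV} is the best possible, and giving up scale invariance gains exactly the factor $L_n$. At the best rate, $N(0,s^2(\gamma))$ is attainable if and only if $s^2$ is continuous and $s^2\ge w^2$. Superefficiency is impossible even at a single value of $\gamma$. Shift invariance is imposed in (E) because otherwise the limit may also depend on a finite right endpoint of $F$.

The known lower bounds are of a different kind. Those of Hall and Welsh \cite{HW} and Drees \cite{Drees} concern $T_n-\gamma$ over classes with a prescribed remainder. The convolution theorem of H\'ajek \cite{Hajek} and its almost everywhere version \cite[Chapter 8]{vdV} concern estimators centered at the true parameter. With free centering, the almost everywhere version fails in the Pareto family: Hill's estimator, rounded to a slowly refined grid, is asymptotically nonrandom for almost every $\gamma$. So \eqref{conv} depends on the richness of the whole model. In a large deviation framework, G\"osgens et al.~\cite{GPZ} recently proved an optimality result that also needs scale invariance.

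The variances $w^2(\gamma)$ themselves are familiar. Under second-order conditions they are reached at the rate $\sqrt k$ by Hill's estimator in (H). In (E) they are reached by the maximum likelihood estimator for $\gamma>-1/2$ (see \cite{DFH}) and by the estimator of Falk \cite{Falk} for $-1<\gamma<-1/2$.

The next theorem gives the price of beating the scale invariant bound. For a law $H$, let $\sigma(H)$ be the largest $\sigma\ge0$ such that $N(0,\sigma^2)$ is a convolution factor of $H$. By L\'evy's continuity theorem this maximum exists and is upper semicontinuous in $H$.

\begin{theorem}\label{thm2}
In {\rm (H)}, suppose that $\sqrt k/L_n\to\infty$ and that $T_n$ is universal with norming $\sqrt k$. Let $\med_n(\gamma,c)$ be the smallest median of $T_n$ when $Q(1-s)=cs^{-\gamma}$. Then for every positive $c\ne1$ and every compact interval $I\subset(0,\infty)$,
\begin{equation}\label{trade}
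\limsup\left|\int_I\Big(\frac{L_n}{\log c}\{\med_n(\gamma,c)-\med_n(\gamma,1)\}-1\Big)d\gamma\right|
\le\int_I\frac{\sigma(H_\gamma)}\gamma\,d\gamma .
\end{equation}
For every $\alpha\in[0,1]$, equality holds for an estimator with $H_\gamma=N(0,\alpha^2\gamma^2)$.
\end{theorem}

If $T_n$ is universal with a norming of larger order than $\sqrt k$, then the right side of \eqref{trade} is zero. A change of the unit of measurement then moves $T_n$ by $(1+o(1))(\log c)/L_n$, on average over $\gamma$. More generally, if $\sigma(H_\gamma)<\gamma$ at one point, then near that point the integrated absolute median bias, for the scales $1$ and $c$ together, is at least of order $1/L_n$. This happens already for exact Pareto laws.

The converse part of Theorem \ref{thm1} rests on two statistics that are defined in Section \ref{constr}.

\begin{proposition}\label{prop}
In either setting there are functions $\widehat\gamma_n,\widehat\beta_n$ of the $k$ largest observations, shift invariant in {\rm (E)}, such that $\widehat\gamma_n$ is scale invariant and for every $F\in{\cal F}_\gamma$,
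\[
\frac{\sqrt k}{w(\gamma)}\big(\widehat\gamma_n-\gamma_n(F),\ \widehat\beta_n-\beta_n(F)\big)\tod(N_1,N_2).
\]
Here $N_1,N_2$ are independent standard normal variables, and the constants satisfy $\gamma_n(F)\to\gamma$ and $\beta_n(F)/L_n\to\gamma$.
\end{proposition}

The estimator $\widehat\beta_n/L_n$ has the optimal rate and, in (H), the variance $\gamma^2$, which is smaller than \eqref{ov} for every $\rho$. Corollary 2 of \cite{OV} identifies the centering under four conditions $(B_1)$--$(B_4)$, and a term of order $1/L_n$ remains in it. For our estimator the first of these conditions suffices, and no such term remains.

\begin{corollary}\label{cor1}
In {\rm (H)}, if $\sqrt kL_n\sup_{0<u\le k/n}|\log\ell(u)/\log u|\to0$, then
\[
\sqrt k\,L_n\big\{\widehat\beta_n/L_n-\gamma\big\}\tod N(0,\gamma^2).
\]
\end{corollary}

The constant $\gamma_n(F)$ is the index of a (generalized) Pareto law fitted to the upper fraction $k/n$ of $F$. It is defined for every $F$, with $F(0)=0$ in (H), and it can be covered without any assumption on the tail.

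\begin{corollary}\label{cor2}
For $0<\alpha<1$ there are statistics $\widehat h_n$ such that
\[
\mathbb P\{|\widehat\gamma_n-\gamma_n(F)|\le\widehat h_n\}\ge1-\alpha\quad\text{for every $n$ and every $F$,}
\]
while $\sqrt k\,\widehat h_n\toP w(\gamma)\Phi^{-1}(1-\alpha/2)$ for $F\in{\cal F}_\gamma$. Here $\Phi$ is the standard normal distribution function.
\end{corollary}

\section{The optimal estimators}\label{constr}
We use weighted sums whose weights are smoothly cut off at both ends. That smooth trimming restores asymptotic normality goes back to Stigler \cite{Stigler}. Gervini and Yohai \cite{GY} obtained full efficiency in robust regression by letting the trimming depend on the distance of the data from the model. Here this dependence is made so slow that its randomness is negligible for every $F$.

Put $Y=\log X$ in (H) and $Y=X$ in (E). For $s>0$ write $t=\log(1/s)$. A prime on a function of $s$ is the derivative in $s$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,1)$. Formulas are extended to $\gamma=0$ by continuity. Define
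\[
z_\theta(s)=
\begin{cases}
\beta+\gamma t, & \theta=(\gamma,\beta),\ \text{in (H)},\\
b+e^{\beta-g(\gamma)}(s^{-\gamma}-1)/\gamma, & \theta=(\gamma,\beta,b),\ \text{in (E)},
\end{cases}
\]
where $g(\gamma)=\int_0^\gamma dx/w(x)$. Let $W_\theta$ be the law of $z_\theta(U)$ for $U$ uniform on $(0,1)$. In both settings, multiplying $X$ by $c$ adds $\log c$ to $\beta$.

Let $p_\theta$ be the density of the image of Lebesgue measure on $(0,\infty)$ under $z_\theta$. At $x=z_\theta(s)$ we have $\nabla_\theta\log p_\theta(x)=-(\nabla_\theta z_\theta/z_\theta')'(s)$. In (H) the coordinates of this score are
\[
\psi_1=(t-1)/\gamma,\qquad \psi_2=1/\gamma .
\]
In (E) they are $\psi_1$, $\psi_2$ and $(1+\gamma)e^{g(\gamma)-\beta}\psi_3$, where
\[
\psi_1=e_2-e_1-\psi_2/w(\gamma),\qquad \psi_2=(1+\gamma)e_1-1,\qquad \psi_3=s^\gamma,
\]
with $e_1=(1-s^\gamma)/\gamma$ and $e_2=(t-e_1)/\gamma$.

In (E) with $\gamma>-1/2$, set $\bar\psi_1=\psi_1$ and $\bar\psi_2=\psi_2+\gamma\psi_3/(1+\gamma)$. In all other cases set $\bar\psi_1=(t-1)/\gamma$ and $\bar\psi_2=1/\gamma$. In (E), $\bar\psi_i-\psi_i$ is always a multiple of $\psi_3$. From $\int_0^1t^js^a\,ds=j!/(1+a)^{j+1}$ one obtains $\langle\bar\psi_i,\psi_3\rangle=0$ for $\gamma>-1/2$ in (E), and in all cases
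\begin{equation}\label{orth}
\langle\bar\psi_i,\bar\psi_j\rangle=\delta_{ij}/w^2(\gamma),\quad i,j=1,2.
\end{equation}
The function $g$ was chosen to make \eqref{orth} true. This identity is the reason why the same $w$ appears at both rates in Theorem \ref{thm1}.

Fix a $C^\infty$ distribution function $\Omega$ concentrated on $[1,2]$. For real $m\ge8$ let $\omega_m(s)=\Omega(ms)\Omega(m(1-s))$. Let $\psi$ be the column vector of the two or three functions $\psi_i$. Let $\varphi_{m,\gamma}$ consist of the first two coordinates of
\[
\omega_m\Big(\int_0^1\omega_m\psi\psi^{\top}ds\Big)^{-1}\psi ,
\]
and put $J_{m,\theta}=\varphi'_{m,\gamma}/z_\theta'$. These functions vanish outside $[1/m,1-1/m]$, and integration by parts gives
\begin{equation}\label{dual}
\int_0^1J^{(i)}_{m,\theta}\,\frac{\partial z_\theta}{\partial\theta_j}\,ds=\delta_{ij}\quad\text{for $i=1,2$ and all $j$.}
\end{equation}

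For a law $P$ on $\mathbb R$ let $S_P(x)=P(x,\infty)$ and $z_P(s)=\inf\{x:S_P(x)\le s\}$. Let $d$ be the Kolmogorov distance, and set
\[
R(P)=\inf_\theta d(P,W_\theta),\qquad
M(m,\theta,P)=(\gamma,\beta)+\int_0^1J_{m,\theta}\,(z_P-z_\theta)\,ds .
\]
As an initial value of $\theta$ we use a smoothed form of the estimator of Pickands \cite{Pickands}. With $D_j=D_j(P)=\int_1^2z_P(2^{-j-1}s)\,d\Omega(s)$, put
\[
\tilde\gamma(P)=\frac{D_2-D_1}{\log2}\ \text{ in (H)},\qquad
\tilde\gamma(P)=\log_2\frac{D_3-D_2}{D_2-D_1}\ \text{ in (E)}.
\]
The other coordinates of $\tilde\theta(P)$ are determined by $D_j(W_{\tilde\theta})=D_j(P)$, $j=1,2$. Then $\tilde\theta(W_\theta)=\theta$. Finally, let
\[
m(\delta)=8+\log\log(e+1/\delta),\qquad
\Theta_n(P)=M\big(m(R(P)+k^{-1/2}),\tilde\theta(P),P\big).
\]
In (E) we put $\Theta_n=0$ and $\tilde\gamma=0$ unless $D_1<D_2<D_3$.

Let $\widehat P_n$ be the empirical law of the $k$ largest $Y$'s. Let $P_n=P_n(F)$ be the law with survival function $\min\{1,(n/k)\mathbb P\{Y>x\}\}$. We define
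\[
(\widehat\gamma_n,\widehat\beta_n)=\Theta_n(\widehat P_n),\qquad(\gamma_n(F),\beta_n(F))=\Theta_n(P_n).
\]
The invariance properties in Proposition \ref{prop} are immediate.

In (H) the function $J_{m,\theta}=J_m$ does not depend on $\theta$, and $M=\int J_mz_P\,ds$ by \eqref{dual}. So no initial value is needed, and
\[
(\widehat\gamma_n,\widehat\beta_n)=\sum_{i=1}^k\Big(\int_{(i-1)/k}^{i/k}J_{\widehat m}(s)\,ds\Big)\log X_{n+1-i,n},\qquad
\widehat m=m\big(R(\widehat P_n)+k^{-1/2}\big).
\]
These are weighted sums as in \cite{OV} with $p=1$, but with signed weights that depend on the data through one number. The function $m(\cdot)$ is chosen for the proofs and has not been tuned for finite samples.

\section{Proofs}
Let $q(x)$ be the $(1-e^{-x})$-quantile of $Y$. We write $Y_i=q(-\log U_i)$ with independent uniform variables $U_i$. For $f\in L^2(0,1)$, extended by zero, put
\[
Z_n(f)=\frac1{\sqrt k}\sum_{i=1}^n\{f(nU_i/k)-\mathbb Ef(nU_i/k)\}.
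\]
Then $(1-k/n)\|f\|^2\le\Var Z_n(f)\le\|f\|^2$, and $Z_n(f)\tod N(0,\|f\|^2)$ by Lindeberg's theorem.

Call a sequence $(F_n)$, with corresponding functions $q_n$, {\it $\gamma$-regular} if there are absolutely continuous functions $A_n$ with $A_n(L_n)/L_n\to\gamma$ such that, uniformly in $x\ge L_n-1$ and $0<u\le1$, we have $A_n'(x)\to\gamma$ and
\[
q_n(x)-A_n(x)\to0\ \text{ in (H)},\qquad \int_{[x,x+u)}e^{-A_n}\,dq_n-u\to0\ \text{ in (E)}.
\]

There are two basic examples. The first is a constant sequence $F_n=F\in{\cal F}_\gamma$. In (H) it is $\gamma$-regular by Karamata's representation \cite[Theorem 1.3.1]{BGT}. In (E), $F\in{\cal F}_\gamma$ holds if and only if
\begin{equation}\label{erv}
e^{-A(x)}\{q(x+u)-q(x)\}\to(e^{\gamma u}-1)/\gamma\quad(x\to\infty),\quad u\in\mathbb R,
\end{equation}
for some function $A$. In that case $e^{A(\log y)}$ varies regularly with index $\gamma$ (see \cite[Theorems 1.1.6 and B.2.1]{dHF}), so we may take $A'\to\gamma$. For such $A$, \eqref{erv} says that the translates of $e^{-A}dq$ converge vaguely to Lebesgue measure.

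The second example consists of the {\it exact laws} $q_n(x)=z_{\theta_n}(e^{L_n-x})$. They are $\gamma$-regular if $\vartheta_n=(\gamma_n,\beta_n)$ satisfies
\begin{equation}\label{adm}
\gamma_n\to\gamma,\qquad\beta_n/L_n\to\gamma .
\end{equation}
Under an exact law the distribution of an estimator depends only on $\vartheta=(\gamma,\beta)$. For $\vartheta=(\gamma,\gamma L_n)$ the exact law does not depend on $n$, apart from a shift in (E). We call it the {\it standard law} of index $\gamma$.

\begin{lemma}\label{glue}
Let $T_n$ be universal with norming $a_n$. There is a weakly continuous family $H_\gamma$ such that, under every $\gamma$-regular sequence $(F_n)$, we have $T_n\toP\gamma$, and $a_nT_n$ minus its center converges in distribution to $H_\gamma$.
\end{lemma}

\begin{proof}
Fix $F^*\in{\cal F}_\gamma$, a $\gamma$-regular sequence $(F_n)$ and an infinite set $N$ of integers. We choose $n_1<n_2<\cdots$ in $N$ and build one distribution that agrees alternately with $F_{n_j}$ and with $F^*$ on the relevant range. Let $q^j,A^j$ belong to $F_{n_j}$ for odd $j$ and to $F^*$ for even $j$. Put $I_j=[L_{n_j}-1,\log n_j+j]$.

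Since $L_n\to\infty$ and $A_n(L_n-1)/L_n\to\gamma$, we can choose $n_j$ inductively so large that the gap between $I_{j-1}$ and $I_j$ has length at least $1$, and that the slope of the chord joining the graphs of $A^{j-1}$ and $A^j$ across the gap tends to $\gamma$. In (H) we require this of the graphs of $q^{j-1}$ and $q^j$, with all slopes positive.

In (H) let $q=q^j$ on $I_j$ and interpolate linearly. Then $q(x+u)-q(x)\to\gamma u$. In (E) let $A=A^j$ and $dq=dq^j$ on $I_j$, and on the gaps interpolate $A$ linearly and put $dq=e^Adx$. Then $A'\to\gamma$ and \eqref{erv} holds. In both cases, taking $q$ constant to the left of $I_1$, we obtain some $F\in{\cal F}_\gamma$.

With probability tending to one, the $k_{n_j}$ largest of the variables $-\log U_i$, $i\le n_j$, lie in $I_j$. On this event $T_{n_j}$ has the same value for $q$ as for $q^j$; in (E) this uses shift invariance. The even $j$ give $H_F=H_{F^*}$. The odd $j$ show that both asserted convergences hold along a subsequence of $N$, with $H_\gamma:=H_{F^*}$. As $N$ was arbitrary, they hold along the whole sequence.

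If $\gamma_j\to\gamma$, let $F_n$ be the standard law of index $\gamma_{j(n)}$, where $j(n)$ increases to infinity by unit steps. If it does so slowly enough, the L\'evy distance between the centered law of $a_nT_n$ and $H_{\gamma_{j(n)}}$ tends to zero. Since $(F_n)$ is $\gamma$-regular, $H_{\gamma_j}\to H_\gamma$.
\end{proof}

The same construction shows that centering at $\gamma$ is impossible. Let $\varepsilon_n\downarrow0$ so slowly that $a_n\varepsilon_n\to\infty$ and that $\mathbb P\{T_n>\gamma+\varepsilon_n/2\}\to1$ under the standard law of index $\gamma+\varepsilon_n$. For the resulting $F\in{\cal F}_\gamma$, the sequence $a_n(T_n-\gamma)$ is not tight.

The next lemma is a convolution theorem in which the centering is not prescribed. The final substitution in its proof comes from Bickel's proof of H\'ajek's theorem (see \cite[Section 2.3]{BKRW}).

\begin{lemma}\label{hajek}
Let $\mathbb P_{n,h}$, $h\in\mathbb R$, be probability measures such that, under $\mathbb P_{n,0}$,
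\begin{equation}\label{lan}
\log\frac{d\mathbb P_{n,h}}{d\mathbb P_{n,0}}=hZ_n-\frac{h^2}2+o_P(1),\qquad Z_n\tod N(0,1).
\end{equation}
Let $V_n$ be statistics and $\kappa_n(h)$ constants with $\kappa_n(0)=0$. If $V_n-\kappa_n(h)\tod H$ under $\mathbb P_{n,h}$ for every $h$, then $\limsup|\kappa_n(1)|\le\sigma(H)$.
\end{lemma}

\begin{proof}
Every subsequence has a further one along which $(V_n,Z_n)\tod(V,Z)$ under $\mathbb P_{n,0}$. By Le Cam's third lemma \cite[Theorem 6.6]{vdV}, $V_n$ then converges under $\mathbb P_{n,h}$ to the law with characteristic function
\[
f_u(h)=\mathbb E\exp(iuV+hZ-h^2/2),\quad u\in\mathbb R.
\]
Taking centers, we see that $\kappa_n(h)$ converges to a finite continuous function $\kappa(h)$. With $\chi$ the characteristic function of $H$, we have $f_u(h)=\chi(u)e^{iu\kappa(h)}$.

The function $f_u$ is entire and $|f_u(h)|\le\exp((\operatorname{Im}h)^2/2)$. Fix $u\ne0$ with $\chi(u)\ne0$. The identity $f_uf_{-u}=|\chi(u)|^2$ holds on $\mathbb R$, hence on $\mathbb C$, so $f_u$ has no zeros. By Hadamard's factorization theorem, $f_u$ is the exponential of a polynomial of degree at most $2$. Therefore $\kappa(h)=\kappa_1h+\kappa_2h^2$ with real $\kappa_1,\kappa_2$. Since $f_u$ is bounded on the line $\operatorname{Im}h=1$, we get $\kappa_2=0$.

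Now $f_u(h)=\chi(u)e^{iu\kappa_1h}$ for all real $u$ and all complex $h$. The choice $h=-iu\kappa_1$ gives
\[
\chi(u)=e^{-\kappa_1^2u^2/2}\,\mathbb Ee^{iu(V-\kappa_1Z)}.
\]
Hence $|\kappa(1)|=|\kappa_1|\le\sigma(H)$.
\end{proof}

For a universal estimator, let $a_n\mu_n(\vartheta)$ be the center of $a_nT_n$ under the exact law with parameter $\vartheta$. The following bound on the slope of $\mu_n$ gives the necessity part of Theorem \ref{thm1} as well as Theorem \ref{thm2}. In it, $|\cdot|$ is the Euclidean norm.

\begin{lemma}\label{slope}
Let $\vartheta_n$ and $\vartheta_n^*$ satisfy \eqref{adm} with the same $\gamma\ne-1/2$, and let $\sqrt k\,|\vartheta_n^*-\vartheta_n|\to\infty$. Then
\[
\limsup\frac{a_n|\mu_n(\vartheta_n^*)-\mu_n(\vartheta_n)|}{\sqrt k\,|\vartheta_n^*-\vartheta_n|}\le\frac{\sigma(H_\gamma)}{w(\gamma)}.
\]
If $T_n$ is scale invariant, the second condition in \eqref{adm} is not needed.
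\end{lemma}

\begin{proof}
Cut the segment from $\vartheta_n$ to $\vartheta_n^*$ into equal pieces of length $(1+o(1))w(\gamma)/\sqrt k$. Let $\eta_n$ and $\eta_n+u_n/\sqrt k$ be the endpoints of a piece over which the increment of $\mu_n$ is largest in absolute value. Put
\[
\kappa_n(h)=a_n\{\mu_n(\eta_n+hu_n/\sqrt k)-\mu_n(\eta_n)\},\qquad V_n=a_n\{T_n-\mu_n(\eta_n)\}.
\]
It suffices to show that $\limsup|\kappa_n(1)|\le\sigma(H_\gamma)$. We may assume that $u_n$ converges to a vector $(u^{(1)},u^{(2)})$, whose length is $w(\gamma)$.

For every $h$, Lemma \ref{glue} gives $V_n-\kappa_n(h)\tod H_\gamma$ under the exact law with parameter $\eta_n+hu_n/\sqrt k$. If $T_n$ is scale invariant, its distribution does not depend on $\beta$, so this holds without the second condition in \eqref{adm}. By Lemma \ref{hajek}, it remains to verify \eqref{lan} for data that determine $T_n$ with probability tending to one under each of these laws.

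A known one-to-one transformation of the data does not change likelihood ratios. So we may rescale and assume that the second coordinate of $\eta_n$ is $0$. In (E) the location $b$ is at our disposal. If $\gamma<-1/2$, take $b=e^{\beta-g(\gamma)}/\gamma$ throughout. Then $-\log(-z_\theta)=\text{const}-\beta-\gamma t$, which reduces this case to (H). If $\gamma>-1/2$, take $b=hu^{(3)}/\sqrt k$, with the constant $u^{(3)}$ chosen so that the score at $\theta_0=(\gamma,0,0)$ in the direction $(u^{(1)},u^{(2)},u^{(3)})$ is
\[
f=u^{(1)}\bar\psi_1+u^{(2)}\bar\psi_2 .
\]
In (H) the score at $\theta_0=(\gamma,0)$ already has this form. By \eqref{orth}, $\|f\|=1$. Denote the resulting parameters by $\theta_{n,h}$.

Near $\theta_0$, the map $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable into $L^2(z_{\theta_0}(2),\infty)$. Indeed, along any segment $\sqrt{p_\theta(x)}$ is absolutely continuous for almost every $x$. At each $\theta$, its partial derivatives are continuous in $\theta$ for almost every $x$, and their $L^2$-norms are finite and continuous because $\gamma>-1/2$. By Scheff\'e's lemma they are continuous in $L^2$.

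Let $x_n=z_{\theta_{n,0}}(1+k^{-1/3})$, and let $\mathbb P_{n,h}$ be the law of the censored sample $\max(Y_i,x_n)$, $i\le n$, under $\theta_{n,h}$. The expected number of uncensored observations is $k+k^{2/3}+O(\sqrt k)$. Hence the $k$ largest observations are uncensored with probability tending to one.

Let $(1+\xi_i/2)^2$, with $\xi_i\ge-2$, be the likelihood ratio of the $i$th censored observation. Above $x_n$ the density is $(k/n)p_\theta$. By the differentiability just shown, $\sqrt k\,\xi_i$, as a function of $s=nU_i/k<1+k^{-1/3}$, converges to $hf$ in $L^2(ds)$, and the singular part has mass $o(1/n)$. On the atom at $x_n$ we have $\xi_i=O(\sqrt k/n)$, which contributes $O(k/n)$ to $n\mathbb E\xi_1^2$. Thus
\begin{gather*}
\sum(\xi_i-\mathbb E\xi_i)=hZ_n(f)+o_P(1),\qquad n\mathbb E\xi_1\to-h^2/4,\\
\sum\xi_i^2\toP h^2,\qquad\max|\xi_i|\toP0 .
\end{gather*}
Expanding $2\sum\log(1+\xi_i/2)$ gives \eqref{lan} with $Z_n=Z_n(f)$.
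\end{proof}

We turn to the statistics of Section \ref{constr}. From now on $\theta$ stays in a compact set, and $C$ denotes constants that may change from line to line.

\begin{lemma}\label{kernel}
The function $J_{m,\theta}(s)$ and its first derivatives in $s$, $m$ and $\theta$ (one-sided at $\gamma=-1/2$) are bounded by $m^C$. If $m\to\infty$ and $\gamma^*\to\gamma$, then $\varphi_{m,\gamma^*}\to w^2(\gamma)(\bar\psi_1,\bar\psi_2)$ in $L^2(0,1)$.
\end{lemma}

\begin{proof}
The $\psi_i$ are linearly independent on $[1/4,3/4]$. In (E) this is because they span the same space as the analytic functions $1,e_1,e_2$, which vanish to orders $0,1,2$ at $t=0$. As $\omega_m=1$ on $[1/4,3/4]$, the inverse matrix in the definition of $\varphi_{m,\gamma}$ is bounded. On $[1/m,1]$ the functions $\omega_m$, $\psi$, $1/z'_\theta$ and their derivatives are bounded by powers of $m$. This proves the first statement.

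In (H), and in (E) with $\gamma>-1/2$, the second statement follows from dominated convergence and \eqref{orth}. Let $\gamma\le-1/2$, and take the $\psi_i$ at $\gamma^*$. For $i=1,2$, $\psi_i$ differs by a multiple of $\psi_3$ from an affine function $\psi_i^\circ$ of $t$, and $\psi_i^\circ\to\bar\psi_i$ in $L^2$. Put
\[
v=\frac{\sqrt{\omega_m}\,\psi_3}{\|\sqrt{\omega_m}\,\psi_3\|},\qquad
y_i=\sqrt{\omega_m}\,\psi_i^\circ-\langle\sqrt{\omega_m}\,\psi_i^\circ,v\rangle v .
\]
By the formula for a partitioned inverse, $\varphi_{m,\gamma^*}=\sqrt{\omega_m}\,(\langle y_i,y_j\rangle)^{-1}(y_1,y_2)^\top$. Since $s^\gamma\notin L^2$, Fatou's lemma shows that the denominator of $v$ tends to infinity. So the unit vectors $v$ tend to $0$ pointwise, hence weakly. Therefore $y_i\to\bar\psi_i$ in $L^2$, and \eqref{orth} completes the proof.
\end{proof}

Let $G_n(s)=k^{-1}\#\{i\le n:nU_i/k<s\}$ and $\Delta_n=\sup_{0\le s\le1}|G_n(s)-s|$. Doob's inequality gives $\Delta_n=O_P(k^{-1/2})$. With $y=(n/k)\mathbb P\{Y>x\}$ we have $S_{P_n}(x)=\min\{1,y\}$ and $S_{\widehat P_n}(x)=\min\{1,G_n(y)\}$. Hence, for every $F$,
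\begin{equation}\label{dist}
d(\widehat P_n,P_n)\le\Delta_n .
\end{equation}
If $J$ is continuous with compact support in $(0,1)$ and $\bar J(s)=\int_0^sJ$, then by Fubini's theorem
\begin{equation}\label{fub}
\int_0^1J\,(z_{P^*}-z_P)\,ds=\int\{\bar J(S_{P^*}(x))-\bar J(S_P(x))\}\,dx .
\end{equation}
Apply this to the weights defining $D_1,D_2,D_3$, which are supported in $[1/16,1/2]$. If $P$ and $P^*$ are within distance $1/32$ of a given $W_{\theta_0}$, the integrand on the right vanishes outside a fixed compact interval. So the $D_j$, and with them $\tilde\theta$, are Lipschitz with respect to $d$ near $W_{\theta_0}$.

\begin{lemma}\label{lin}
{\rm (a)} If $d(P,W_\theta)\le1/(4m)$, then $|z_P-z_\theta|\le m^Cd(P,W_\theta)$ on $[1/m,1-1/m]$.

{\rm (b)} Let $J$ be a nonrandom $C^1$ function supported in $[1/m,1-1/m]$, with $|J|+|J'|\le m^C$. Let $d(P_n,W_\theta)\le\delta\le1/(8m)$. Then there is a nonrandom $f$ with $\sup_{0<s<1}|f(s)+\int_s^1Jz_\theta'|\le m^C\delta$ such that, whenever $\Delta_n\le1/(8m)$,
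\[
\Big|\int_0^1J\,(z_{\widehat P_n}-z_{P_n})\,ds-k^{-1/2}Z_n(f)\Big|\le m^C\Delta_n^2 .
\]
\end{lemma}

\begin{proof}
With $d=d(P,W_\theta)$ we have $z_\theta(s+d)\le z_P(s)\le z_\theta(s-d)$, which gives (a).

For (b), write $S=S_{P_n}$ and $S_\theta=S_{W_\theta}$, and use \eqref{fub}. The integrand vanishes outside the interval $B=\{x:1/(2m)\le S_\theta(x)\le1-1/(2m)\}$, whose length is at most $m^C$. On $B$ we have $S_{\widehat P_n}=G_n(S)$. By Taylor's formula the integral is within $m^C\Delta_n^2$ of
\[
\int_BJ(S)\{G_n(S)-S\}\,dx=k^{-1/2}Z_n(f),\quad\text{where }
f(s)=\int_BJ(S(x))\mathbf 1\{s<S(x)\}\,dx .
\]
Replacing $S$ by $S_\theta$ turns $f(s)$ into $-\int_s^1Jz_\theta'$. This replacement changes $J(S)$ by at most $m^C\delta$. It changes the indicator only on $\{x\in B:|S_\theta(x)-s|\le\delta\}$, a set of length at most $m^C\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
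Let $F\in{\cal F}_\gamma$. Since the constant sequence is $\gamma$-regular, we can divide $X$ by a constant $\exp((\gamma+o(1))L_n)$, and in (E) also shift it, so that $z_{P_n}\to z_{\theta_0}$ on $(0,1)$. Here $\theta_0=(\gamma,0)$ or $(\gamma,0,0)$. By P\'olya's theorem,
\begin{equation}\label{near}
d(P_n,W_{\theta_0})\to0 .
\end{equation}
By equivariance and \eqref{orth}, it suffices to prove that $\Theta_n(P_n)\to(\gamma,0)$ and
\begin{equation}\label{exp}
\sqrt k\{\Theta_n(\widehat P_n)-\Theta_n(P_n)\}=w^2(\gamma)\big(Z_n(\bar\psi_1),Z_n(\bar\psi_2)\big)+o_P(1).
\end{equation}
We use only \eqref{near}, so in the rest of the proof $F$ may depend on $n$.

Put $\delta=R(P_n)+k^{-1/2}$, $m=m(\delta)$ and $\theta=\tilde\theta(P_n)$. Define $\widehat\delta,\widehat m,\widehat\theta$ in the same way from $\widehat P_n$. Then $\delta\to0$, $m\to\infty$, and for every $C$,
\begin{equation}\label{slow}
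m^C\{\delta+1/\log(1/\delta)\}\to0 .
\end{equation}
Choose $\theta^*$ with $d(P_n,W_{\theta^*})\le\delta$. As $\tilde\theta$ is Lipschitz near $W_{\theta_0}$, we have $\theta\to\theta_0$ and $|\theta-\theta^*|\le C\delta$. By Lemma \ref{lin}(a), $|z_{P_n}-z_\theta|\le m^C\delta$ on the support of $J_{m,\theta}$. Hence $\Theta_n(P_n)\to(\gamma,0)$.

Fix $D>0$ and work on the event $\Delta_n\le Dk^{-1/2}$, whose probability is close to one when $D$ is large. By \eqref{dist}, both $|\widehat\theta-\theta|$ and $|\widehat\delta-\delta|$ are at most $Ck^{-1/2}$. Since $\delta,\widehat\delta\ge k^{-1/2}$, the ratio $\widehat\delta/\delta$ is bounded away from $0$ and $\infty$. The mean value theorem gives
\[
|\widehat m-m|\le\frac{Ck^{-1/2}}{\delta\log(1/\delta)}\to0 .
\]
Let $(\bar m,\bar\theta)$ run along the segment from $(m,\theta)$ to $(\widehat m,\widehat\theta)$, and let a dot denote the derivative along it. By \eqref{dual}, the derivative of $M(\bar m,\bar\theta,\widehat P_n)$ reduces to
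\[
\int_0^1\dot J_{\bar m,\bar\theta}\,(z_{\widehat P_n}-z_{\bar\theta})\,ds .
\]
Both $d(\widehat P_n,W_{\theta^*})$ and $|\bar\theta-\theta^*|$ are at most $C\delta$. So Lemma \ref{lin}(a) gives $|z_{\widehat P_n}-z_{\bar\theta}|\le m^C\delta$ on the support of the integrand. By Lemma \ref{kernel} and \eqref{slow},
\[
|M(\widehat m,\widehat\theta,\widehat P_n)-M(m,\theta,\widehat P_n)|\le m^C\delta\,(|\widehat m-m|+|\widehat\theta-\theta|)=o(k^{-1/2}).
\]
Finally, Lemma \ref{lin}(b), applied at $\theta^*$ to the coordinates of $J_{m,\theta}$, gives
\[
\sqrt k\{M(m,\theta,\widehat P_n)-M(m,\theta,P_n)\}=Z_n(f_n)+O(m^Ck^{-1/2}).
\]
Here $f_n$ is uniformly within $m^C\delta$ of $-\int_s^1J_{m,\theta}z_\theta'=\varphi_{m,\tilde\gamma(P_n)}(s)$. By Lemma \ref{kernel} and \eqref{slow}, $f_n\to w^2(\gamma)(\bar\psi_1,\bar\psi_2)$ in $L^2$. This proves \eqref{exp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
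Proof of (i). By Lemma \ref{glue}, $H_F$ depends only on $\gamma$, and it does so continuously. Put $\mu_n^0(\gamma)=\mu_n(\gamma,\gamma L_n)$. Consistency and $a_n\to\infty$ give $\mu_n^0(\gamma)\to\gamma$ for every $\gamma$. Fix $\gamma\ne-1/2$, and let $\varepsilon_n\downarrow0$ so slowly that $\varepsilon_n\sqrt k\to\infty$ and
\[
\mu_n^0(\gamma+\varepsilon_n)-\mu_n^0(\gamma)\sim\varepsilon_n .
\]
Apply Lemma \ref{slope} to $\vartheta_n=\gamma(1,L_n)$ and $\vartheta_n^*=(\gamma+\varepsilon_n)(1,L_n)$. Since $\sqrt k\,|\vartheta^*_n-\vartheta_n|\sim\varepsilon_nr_n$, we obtain
\[
\lambda\le\sigma(H_\gamma)/w(\gamma)<\infty .
\]
By upper semicontinuity this also holds at $\gamma=-1/2$, and \eqref{conv} follows.

For a scale invariant estimator, $\mu_n$ does not depend on $\beta$. We then take $\vartheta_n=(\gamma,0)$ and $\vartheta_n^*=(\gamma+\varepsilon_n,0)$, and obtain the same conclusion with $r_n=\sqrt k$.

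Proof of (ii). Let $T_n^*=\widehat\beta_n/L_n$, or $T_n^*=\widehat\gamma_n$ in the scale invariant case. Fix $F\in{\cal F}_\gamma$. By \eqref{exp}, there are constants $\mu_n^*\to\gamma$ and a function $f$ with $\|f\|=w(\gamma)$ such that $r_n(T_n^*-\mu_n^*)=Z_n(f)+o_P(1)$.

We first extract an independent uniform variable from the data. Let $V_n$ be the fractional part of $\sqrt k(\log k)\tilde\gamma(\widehat P_n)$. Normalize as in \eqref{near}. Lemma \ref{lin}(b) with $m=16$, and Taylor's formula for $\tilde\gamma$ as a function of the $D_j$, give
\[
\sqrt k\{\tilde\gamma(\widehat P_n)-\tilde\gamma(P_n)\}=Z_n(\tilde f_n)+O_P(k^{-1/2}),
\]
where $\tilde f_n$ converges uniformly to a bounded function $\tilde f$. The weights of the $D_j$ have essentially disjoint supports, so $\tilde f$ is not constant.

Let $f_0$ be bounded, $u$ real and $j\ne0$ an integer. The functions $\zeta_n=uf_0+2\pi j(\log k)\tilde f_n$ satisfy $\sup|\zeta_n|=o(\sqrt k)$ and $\|\zeta_n\|\to\infty$. For a variable $\xi$ with $|\xi|\le1/2$ and an independent copy $\xi^*$, we have $|\mathbb Ee^{i\xi}|^2=\mathbb E\cos(\xi-\xi^*)\le1-\frac12\Var\xi$. Hence, for large $n$,
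\[
|\mathbb Ee^{iZ_n(\zeta_n)}|\le\exp(-\tfrac14\Var Z_n(\zeta_n))\to0 .
\]
Approximating $f$ by $f_0$ in $L^2$, we get $\mathbb E\exp(iuZ_n(f)+2\pi ijV_n)\to0$. So $V_n$ is asymptotically uniform and asymptotically independent of $r_n(T_n^*-\mu_n^*)$.

By \eqref{conv} and the continuity theorem, $K_\gamma$ is weakly continuous in $\gamma$. Put $\lambda_n=\min\{\lambda,a_n/r_n\}$, and let $Q_{n,\gamma}$ be the quantile function of $N(0,(\lambda^2-\lambda_n^2)w^2(\gamma))*K_\gamma$. Define
\[
T_n=T_n^*+a_n^{-1}Q_{n,\widehat\gamma_n}(V_n),
\]
omitting the last term when it is undefined. This statistic has the required invariance properties.

Consider a subsequence along which $a_n/r_n\to\lambda_*\le\lambda$. Weak convergence of laws implies continuous convergence of their quantile functions at almost every point. By the extended continuous mapping theorem, $a_n(T_n-\mu_n^*)$ therefore converges in distribution to
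\[
N(0,\lambda_*^2w^2(\gamma))*N(0,(\lambda^2-\lambda_*^2)w^2(\gamma))*K_\gamma=H_\gamma .
\]
The limit does not depend on the subsequence, and $T_n\toP\gamma$ because $a_n\to\infty$. This proves (ii) and completes the proof of (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Put $y=\log c$. The law with $Q(1-s)=cs^{-\gamma}$ is the exact law with parameter $(\gamma,\gamma L_n+y)$. The standard law of index $\gamma+y/L_n$ has parameter $(\gamma+y/L_n,\gamma L_n+y)$, at distance $|y|/L_n$ from it. Let
\[
E_n(\gamma)=\frac{L_n}y\{\mu_n(\gamma,\gamma L_n+y)-\mu_n^0(\gamma+y/L_n)\}.
\]
By Lemma \ref{slope}, $\limsup|E_n(\gamma_n)|\le\sigma(H_\gamma)/\gamma$ whenever $\gamma_n\to\gamma$. In particular, the $E_n$ are uniformly bounded on $I$ for large $n$. Fatou's lemma gives
\[
\limsup\int_I|E_n(\gamma)|\,d\gamma\le\int_I\frac{\sigma(H_\gamma)}\gamma\,d\gamma .
\]
By Lemma \ref{glue}, $\mu_n^0(\gamma)\to\gamma$ locally uniformly. With $I=[\gamma_1,\gamma_2]$, it follows that
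\[
\frac{L_n}y\int_I\{\mu_n^0(\gamma+y/L_n)-\mu_n^0(\gamma)\}\,d\gamma
=\frac{L_n}y\Big(\int_{\gamma_2}^{\gamma_2+y/L_n}-\int_{\gamma_1}^{\gamma_1+y/L_n}\Big)\mu_n^0(\gamma)\,d\gamma
\to\gamma_2-\gamma_1 .
\]
Together these relations give \eqref{trade} with $\mu_n$ in place of the medians. By Lemma \ref{glue}, the two differ by $O(k^{-1/2})=o(1/L_n)$ uniformly on $I$.

For the last statement take $T_n=\alpha\widehat\gamma_n+(1-\alpha)\widehat\beta_n/L_n$. Its limit is $N(0,\alpha^2\gamma^2)$, and multiplying the data by $c$ adds exactly $(1-\alpha)y/L_n$ to it. Both sides of \eqref{trade} then equal $\alpha(\gamma_2-\gamma_1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
By \eqref{dual}, with $m$ as in the proof of Proposition \ref{prop},
\[
\beta_n(F)=\gamma L_n+\int_0^1J_m^{(2)}(s)\log\ell(ks/n)\,ds .
\]
The assumption gives $|\log\ell(ks/n)|\le o(k^{-1/2})(1+t)$ uniformly in $s\in(0,1)$. Further, $J_m^{(2)}=-s\{\omega_m\cdot(c_0+c_1t)\}'$, with $c_0,c_1$ bounded in $m$. Since $\int|\omega_m'|=2$, the integrals $\int|J_m^{(2)}|(1+t)\,ds$ are bounded. Hence $\beta_n(F)=\gamma L_n+o(k^{-1/2})$, and Proposition \ref{prop} applies.
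\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
We maximize over a preliminary confidence set, as in Berger and Boos \cite{BB}. The number $\epsilon_n=\mathbb P\{\Delta_n>k^{-1/3}\}$ does not depend on $F$ and tends to $0$. If $\epsilon_n\ge\alpha$, put $\widehat h_n=\infty$. Otherwise let $h_n(F)$ be the $(1-\alpha+\epsilon_n)$-quantile of $|\widehat\gamma_n-\gamma_n(F)|$ under $F$, and put
\begin{gather*}
\bar h_n(\theta,\delta)=\sup\{h_n(F):d(P_n(F),W_\theta)\le\delta\},\\
\widehat h_n=\inf_{\theta\text{ rational}}\bar h_n\big(\theta,d(\widehat P_n,W_\theta)+k^{-1/3}\big).
\end{gather*}
By \eqref{dist}, $\widehat h_n\ge h_n(F)$ on the event $\Delta_n\le k^{-1/3}$. This gives the coverage.

For $F\in{\cal F}_\gamma$, choose rational $\theta_n$ with first coordinate tending to $\gamma$ and $\delta_n=d(P_n,W_{\theta_n})\to0$. On the same event,
\[
h_n(F)\le\widehat h_n\le\bar h_n(\theta_n,\delta_n+2k^{-1/3}).
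\]
Since \eqref{exp} holds for every sequence of distributions that satisfies \eqref{near} after normalization, both bounds are asymptotic to $w(\gamma)\Phi^{-1}(1-\alpha/2)/\sqrt k$.
\end{proof}

\end{document}
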